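# Can Flow Matching Paths Turn Back, and How Much Do They Bend?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the optimal velocity field, a Flow Matching model trained on $N$ points carries almost every noise sample to a training point. We answer two questions about the path it takes, with no separation or smoothness assumption on the data. First, we show that memorization is *irreversible*. The variance of the data under the softmax weights, plus a specific multiple of the entropy of those weights, decreases along every generation path. Consequently, every path descends a single branch of the single-linkage dendrogram of the dataset. The same holds for the Euler sampler with arbitrary step sizes, and a version free of Lipschitz constants holds for learned velocity fields. Second, we determine how much the paths *bend*. Over all sets of at most $N$ points in $[-1,1]^d$ that span at most $d/2$ dimensions, the largest expected total curvature has order
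$$(\log N)^{1/4}+\frac{\log N}{\sqrt d}.$$
The first term comes from a sharp fourth-root law for the distance travelled by the denoiser, which holds for every compactly supported distribution.

## 1 Introduction

Flow Matching models [1, 2] are trained on straight segments that join noise to data. Their generation paths follow the average of these segments and are generally curved. The shape of the paths matters for two reasons. It records how a model settles on its output, and it determines the local error of every numerical sampler.

Gao and Li [3] studied this shape for a discrete target distribution, where the optimal velocity field is a softmax-weighted average of directions toward the data points. They showed that the weights concentrate when the data are well separated, and inferred that the paths become nearly straight. For hierarchical data, they showed that a path selects a coarse cluster, then a finer one, and leaves neither. The latter theorem needs clusters with disjoint convex hulls and a prior of bounded support, which excludes the Gaussian prior used in practice. Their experiments also found more curvature for hierarchical data than for sparse data.

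This picture raises two questions about arbitrary datasets. Is there a sense in which a path can never undo its progress toward memorization? And how far from straight can it be? The first question is delicate because, under a Gaussian prior, every data point keeps a positive weight at all times. The second is delicate because the weights can change arbitrarily fast near the boundary between two basins.

We answer both through an identity for the evolution of the weights along a single path. The paper makes three contributions.

- **A Lyapunov function for memorization.** We find a function of the time and the softmax weights that decreases for every dataset, dimension and seed (Theorem 4.1). It confines each path to a nested sequence of single-linkage clusters (Theorem 4.2). Hierarchical generation is therefore a property of the dynamics and needs no hypothesis on the data.

- **The sharp law of path curvature.** The expected distance travelled by the denoiser is at most a constant times the standard deviation of the data times $\min\{D,\log N\}^{1/4}$, where $D$ is the dimension of the data subspace. This order is attained (Theorem 4.4). We then determine the worst-case expected total curvature up to universal constants, jointly in $N$ and $d$ (Theorem 4.5).

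- **Irreversibility under suboptimal velocity fields.** The Lyapunov function decreases under Euler steps of any size (Theorem 5.1). Under an arbitrary learned field, its growth is bounded by the error energy alone, with an optimal constant (Theorem 5.2).

## 2 Related Works

**Memorization and commitment.** The closest work after [3] is that of Wan et al. [4]. They allow a Gaussian prior and show that a neighborhood of the convex hull of a cluster is absorbing at low noise, provided the other data lie more than two cluster diameters away. Baptista et al. [5] and Biccari et al. [6] describe the terminal dynamics through Voronoi cells. Pierret et al. [7] and Bozorgnia [8] study the basins of the data points. For stochastic samplers, speciation times and critical windows describe commitment in distribution [9, 10]. Theorem 4.2 differs from these results in applying to all datasets, all seeds and all times.

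**Straightness and acceleration.** Straightness is the design principle of rectified flow [2], and sampling trajectories are observed to be very regular [11]. Brosse and Dalalyan [12] bound the root mean square acceleration of the probability flow at noise level $\sigma$ by $O(d^{3/2}/\sigma)$. Y. Gao and Jiao [13] find the sharp order $d^{5/4}/\sigma$. Integrating their bound over an octave of noise levels bounds the expected variation of the predicted noise by $O(d^{5/4})$. We show that the worst-case order of this variation is $d^{3/4}$. Wang [14] gives lower bounds on integrated root mean square acceleration for codebooks.

**Ideas used from other areas.** The softmax weights obey a replicator equation, and our dissipation identity is in the spirit of Fisher's fundamental theorem [15]. Our Lyapunov function resembles the free energy of deterministic annealing [16], but the entropy enters with the opposite sign. The upper bounds use two classical identities for Gaussian channels [17, 18]. Integrating the second over noise levels is a device of Benton et al. [19]. The abrupt posterior collapse of a single random codebook is known; see [13, Proposition 6.1] and the work of Xun and Price discussed there. Our lower bound staggers many such collapses in time.

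**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms of a matrix. Logarithms are natural. The letter $c$ denotes a positive universal constant that may change between statements. Expectations over the seed $x$ refer to $x\sim\mathcal N(0,I_d)$.

## 3 Preliminaries

### 3.1 Flow Matching with Optimal Transport Paths

Let $p_1$ be a compactly supported distribution on $\mathbb R^d$ that is not a point mass. A *dataset* is the case in which $p_1$ is uniform on distinct points $y^1,\dots,y^N$. Let $P$ be the orthogonal projection onto the span of the support, called the sample data subspace in [3], and let $D$ be its rank.

At time $t\in[0,1)$ and position $z$, the *weights* are the probability measure
$$w(\mathrm dy)\propto\exp\Big(-\frac{\|z-ty\|^2}{2(1-t)^2}\Big)\,p_1(\mathrm dy).$$
For a dataset they form a softmax vector $(w_1,\dots,w_N)$. Their mean $m$ is the *denoiser*. The optimal velocity field and the generation path from the seed $x$ are
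$$v_t^*(z)=\frac{m-z}{1-t},\qquad \dot\phi_t=v_t^*(\phi_t),\qquad \phi_0=x.$$
We write $\Sigma$ for the covariance matrix of $w$ and put $V=\operatorname{tr}\Sigma$. For a dataset, we also put $H=-\sum_iw_i\log w_i$. A subscript $t$ means evaluation at $(t,\phi_t)$.

For a dataset, the limit $\phi_1=\lim_{t\to1}\phi_t$ exists for every seed; see [6, Corollary 3.2], which builds on work of Liu and Zuazua. We use this fact only in statements that mention $\phi_1$.

### 3.2 Signal-to-Noise Coordinates

Put $\lambda=t/(1-t)$ and $u=\phi_t/(1-t)$, and let $\xi=u-\lambda m$ be the predicted noise. Dots denote derivatives in $t$, and primes denote derivatives in $\lambda$. The weights are proportional to $e^{-\|u-\lambda y\|^2/2}p_1(\mathrm dy)$. With $v=\dot\phi_t$, direct substitution gives
$$u'=m,\qquad u(0)=x,\qquad v=m-\xi,\qquad \xi'=-\lambda m',\qquad v'=(1+\lambda)m'. \tag{1}$$
The weights depend on the seed only through $Px$, and $(I_d-P)v=-(I_d-P)x$ is constant.

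For a Gaussian seed, $u(\lambda)$ has the law of $U=\lambda Y+Z$, where $Y\sim p_1$ and $Z\sim\mathcal N(0,I_d)$ are independent [1, 4]. The weights are the conditional law of $Y$ given $U$. Let $\operatorname{mmse}(\lambda)=\mathbb EV$, and let $I(\lambda)$ be the mutual information between $Y$ and $U$. Then [17, 18]
$$I'(\lambda)=\lambda\operatorname{mmse}(\lambda),\qquad \operatorname{mmse}'(\lambda)=-2\lambda\,\mathbb E\|\Sigma\|_{\mathrm F}^2. \tag{2}$$

We measure how fast the weights change along a path by the Fisher information
$$\mathcal F=\operatorname{Var}_w\Big[\Big(\log\frac{\mathrm dw}{\mathrm dp_1}\Big)'\Big].$$
For a dataset, $\mathcal F=\sum_i(w_i')^2/w_i$.

## 4 The Optimal Velocity Field

This section derives the Lyapunov function and applies it first to memorization and then to curvature. All proofs are in Appendix A.

### 4.1 Derivation of the Lyapunov Function

For $0<t<1$, define
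$$\mathcal L_t=V_t+2\Big(\frac{1-t}{t}\Big)^2H_t,\qquad \mathcal G_t=V_t+\frac12\Big\|\frac{P\phi_t}{t}-m_t\Big\|^2.$$
Since $V=\frac12\sum_{i,j}w_iw_j\|y^i-y^j\|^2$, the function $\mathcal L$ involves only the time, the weights and the pairwise distances.

**Theorem 4.1 (Dissipation along every generation path).** *For every dataset and every seed,*
$$\mathcal L'=-\frac{2\mathcal F}{\lambda}-\frac{4H}{\lambda^3}<0. \tag{3}$$
*No other coefficient has this property: for each real $\gamma\ne2$, the function $V+\gamma H/\lambda^2$ increases somewhere along some path of some dataset.*

*For every compactly supported $p_1$ and every seed,*
$$\mathcal G'=-\frac{\mathcal F}{\lambda}-\frac{\|P\xi\|^2}{\lambda^3}\le0. \tag{4}$$

The averages $\mathbb EV_t$ and $\mathbb EH_t$ decrease by (2). Theorem 4.1 instead concerns each individual path, including the exceptional ones that never reach a data point. The case $\gamma=0$ shows that the variance alone is not monotone in this stronger sense.

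### 4.2 Hierarchy and Memorization under the Optimal Velocity Field

For $r>0$, join two data points if their distance is at most $r$, and call the connected components *$r$-clusters*. The clusters split as $r$ decreases, forming the single-linkage dendrogram of the dataset.

**Theorem 4.2 (Every path descends the dendrogram).** *Fix any dataset and any seed, and put $r_t=2\sqrt{\mathcal L_t}$.*

1. *For each $t\in(0,1)$, exactly one $r_t$-cluster $C_t$ has total weight greater than $1/2$.*
2. *If $0<s\le t<1$, then $C_t\subseteq C_s$.*
3. *For each $s\in(0,1)$, we have $\operatorname{dist}(\phi_1,C_s)\le\sqrt{\mathcal L_s}$. In particular, if $\phi_1$ is a data point, then it belongs to every $C_s$.*

Several features of the theorem deserve comment.

- The set $C_s$ is computed from the weights at time $s$ alone. It excludes every other data point as the output, without integrating the ODE further. At early times, $C_s$ is the whole dataset.
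- The factor $2$ in $r_t$ is optimal. For the dataset $\{-1,1\}$ and the seed $0$, both weights stay equal to $1/2$ and $\mathcal L_t\to1$. Part 1 then fails for any smaller factor.
- The proof of parts 1 and 2 uses only that $\mathcal L$ is nonincreasing and dominates $V$. These parts therefore hold for the support of any compactly supported $p_1$, with $\mathcal G$ in place of $\mathcal L$.

Monotonicity turns an estimate at one time into a statement about the rest of the path.

**Corollary 4.3 (Time of irreversible memorization).** *Suppose all pairwise distances in the dataset are at least $M$. Fix $t\in(0,1)$. With probability at least*
$$1-(N-1)\Big(1+\frac{8}{\lambda^2M^2}\Big)e^{-\lambda^2M^2/8},$$
*a single data point has weight greater than $1/2$ throughout $[t,1)$, and that point is the generated sample.*

For comparison, the concentration bound in [3, Theorem 4.4] concerns a single time and decays like $1/(\lambda M)$.

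### 4.3 Path Curvature under the Optimal Velocity Field

By (1), a path accelerates exactly when its denoiser moves. We therefore consider the length
$$\ell(x)=\int_0^1\|\dot m_t\|\,\mathrm dt.$$
Its link with dissipation is the inequality $\|m'\|^2\le\|\Sigma\|_2\,\mathcal F$. The denoiser can move quickly only if the weights both change quickly and have large variance in some direction. The time integrals of these two factors can be controlled on average.

**Theorem 4.4 (Fourth-root law).** *Let $p_1$ be compactly supported, with total variance $R^2=\mathbb E\|Y-\mathbb EY\|^2$. Suppose its support spans at most $D$ dimensions and has at most $N\le\infty$ points. Put $n=\min\{D,2\log N\}$. Then*
$$\mathbb E\,\ell(x)\le6R\,n^{1/4},\qquad \mathbb E\int_0^1\|\ddot\phi_t\|\,\mathrm dt\le6R\,n^{1/4}+\sqrt2\log N. \tag{5}$$
*Conversely, for all $D\ge1$ and $N\ge2$, some dataset of at most $N$ points in $\mathbb R^D$ satisfies $\mathbb E\,\ell(x)\ge cR\,n^{1/4}$.*

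The *total curvature* of a path is the total angle through which its direction turns:
$$\kappa(x)=\int_0^1\Big\|\frac{\mathrm d}{\mathrm dt}\frac{\dot\phi_t}{\|\dot\phi_t\|}\Big\|\,\mathrm dt.$$
When $D<d$, the velocity almost surely has a nonzero off-subspace component, so $\kappa$ is well defined. Let $\kappa^*(d,N)$ be the supremum of $\mathbb E\kappa(x)$ over all datasets of at most $N$ points in $[-1,1]^d$ with $D\le d/2$.

**Theorem 4.5 (Sharp total curvature of generation paths).** *For all $d$ and $N$ larger than a universal constant,*
$$c\Big((\log N)^{1/4}+\frac{\log N}{\sqrt d}\Big)\le\kappa^*(d,N)\le15(\log N)^{1/4}+\frac{3\log N}{\sqrt d}.$$

We add four remarks on these results.

- The fourth root dominates when $\log N\le d^{2/3}$. Thus no universal constant bounds the expected curvature, although its growth with the dataset is extremely slow.
- The first term is attained by a product of $k$ codebooks, each of entropy about $k$. Each codebook collapses during a relative time of order $1/k$, so the collapses can be staggered with bounded average overlap. Each turns the path by about $k^{-1/2}$. The total is $\sqrt k$, while $\log N$ is of order $k^2$.
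- The second term is attained by a binary hierarchy on a line. Each level contributes an angle of order $d^{-1/2}$.
- The bounds extend to $t=1$. On any time grid of mesh $h$, the expected sum of the local Euler errors along the exact path is at most $h$ times the second bound in (5). This says nothing about how those errors propagate.

## 5 The Suboptimal Velocity Field

A practical sampler departs from the optimal flow through discretization and through learning error. We examine how much of the irreversibility survives in each case. Throughout this section, $p_1$ is a dataset, and $w,m,V,H,\mathcal L$ are evaluated at the current state of the sampler.

### 5.1 Irreversibility of the Euler Sampler

Let $0=t_0<t_1<\dots<t_J=1$, with $J\ge2$. The Euler sampler, which here coincides with DDIM [20], is
$$x_{j+1}=x_j+(t_{j+1}-t_j)\,v^*_{t_j}(x_j).$$
A subscript $j$ means evaluation at $(t_j,x_j)$.

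**Theorem 5.1 (Dissipation for arbitrary step sizes).** *For every dataset, seed and time grid,*
$$\mathcal L_{j+1}+\|m_{j+1}-m_j\|^2\le\mathcal L_j,\qquad 1\le j\le J-2. \tag{6}$$
*For $1\le j\le J-1$, exactly one $2\sqrt{\mathcal L_j}$-cluster $C_j$ has weight greater than $1/2$. These clusters are nested, and the output satisfies $\operatorname{dist}(x_J,C_j)\le\sqrt{\mathcal L_j}$ for each such $j$.*

No choice of the remaining steps can therefore produce a sample farther than $\sqrt{\mathcal L_j}$ from the current cluster. Summing (6) also bounds the sum of the squared remaining moves of the denoiser by $\mathcal L_j$.

### 5.2 The Cost of Leaving a Cluster

Now let $\hat\phi$ be a $C^1$ solution of $\mathrm d\hat\phi_t/\mathrm dt=\hat v_t(\hat\phi_t)$ on $[s,T]\subset(0,1)$, where $\hat v$ is any velocity field. Define its error energy by
$$\mathcal E=\frac12\int_s^T\frac{t}{1-t}\,\big\|P(\hat v_t-v_t^*)(\hat\phi_t)\big\|^2\,\mathrm dt.$$

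**Theorem 5.2 (Confinement under a learned velocity field).** *Along $\hat\phi$, we have $\mathcal L_t\le e^{\mathcal E}\mathcal L_s$ for all $t\in[s,T]$. For $r=2e^{\mathcal E/2}\sqrt{\mathcal L_s}$, one and the same $r$-cluster has weight greater than $1/2$ throughout $[s,T]$. The first assertion fails if the factor $1/2$ in $\mathcal E$ is replaced by a smaller constant.*

- Transferring the majority of the weight between two sets that partition the data and lie at distance $\Delta$ requires $\mathcal E\ge\log\big(\Delta^2/(4\mathcal L_s)\big)$.
- Only the subspace component of the error enters, in agreement with the decomposition in [3].
- The bound in [3, Theorem 5.5] compares two paths and is exponential in a Lipschitz constant. Theorem 5.2 controls the selected cluster instead, and needs no such constant. Its energy is measured along the generated path, so it is not the training loss.

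## 6 Conclusion

Generation under the optimal velocity field has a Lyapunov function. It forces every path, continuous or discretized, down one branch of the single-linkage dendrogram of the data. Averaging the underlying identity gives a fourth-root law for the motion of the denoiser, and two constructions show that the resulting curvature bound is sharp in both the number of points and the dimension.

The curvature bounds are averages over the seed, and the constants in the lower bounds are far from optimized. Theorem 4.5 uses the off-subspace velocity to keep the speed away from zero. For data spanning all of $\mathbb R^d$, we control the acceleration but leave the turning angle open. Relating the error energy of Theorem 5.2 to the training of a particular architecture is another natural next step.

## References

1. Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
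2. X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR, 2023.
3. W. Gao, M. Li. How do flow matching models memorize and generalize in sample data subspaces? arXiv:2410.23594.
4. Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. ICML, 2025.
5. R. Baptista, A. Dasgupta, N. Kovachki, A. Oberai, A. Stuart. Memorization and regularization in generative diffusion models. arXiv:2501.15785.
6. U. Biccari, J. Huang, K. Liu, E. Zuazua. Late-time dynamics of flow matching: Distance geometry and learning. arXiv:2611.27653.
7. E. Pierret, J. Hertrich, S. Hurault, J. Delon. Tessellations of semi-discrete flow matching. arXiv:2605.07513.
8. F. Bozorgnia. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479.
9. G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications 15, 2024.
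10. M. Li, S. Chen. Critical windows: Non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.
11. D. Chen, Z. Zhou, C. Wang, C. Shen, S. Lyu. On the trajectory regularity of ODE-based diffusion sampling. ICML, 2024.
12. N. Brosse, A. S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.
13. Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
14. Z. Wang. Why do few-step text latents fail when image latents work? Non-commitment at sharp categorical readouts. arXiv:2606.30705.
15. J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.
16. K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. Proceedings of the IEEE 86, 1998.
17. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51, 2005.
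18. M. Payaró, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Transactions on Information Theory 55, 2009.
19. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
20. J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

**Roadmap.** The proofs follow the order of the statements.

- Appendix A.1 derives the dissipation identities.
- Appendix A.2 treats hierarchy and memorization.
- Appendices A.3 and A.4 prove the upper and lower bounds on curvature.
- Appendix A.5 treats the Euler sampler and learned fields.

## Appendix A Proofs to Theorems

### A.1 Derivation of the Lyapunov Function

We work along an arbitrary curve, so that the calculation also covers Theorem 5.2. The symbol $\equiv$ means equality of functions of $y$ up to an additive constant.

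**Lemma A.1 (Evolution of the weights).** *Let $u(\lambda)$ be a $C^1$ curve. Put $\eta=u'-m$ and $K=\operatorname{KL}(w\,\|\,p_1)$. Then*
$$K'=\lambda\mathcal F-\lambda^2\langle\eta,m'\rangle+\tfrac12\lambda^2V', \tag{7}$$
$$\mathcal F=\langle\xi+\lambda\eta,m'\rangle-\lambda V', \tag{8}$$
$$\langle a,m'\rangle^2\le(a^\top\Sigma a)\,\mathcal F\quad\text{for every }a\in\mathbb R^d. \tag{9}$$

*Proof.* Let $f=\log(\mathrm dw/\mathrm dp_1)$ and $q(y)=\|y-m\|^2$. We have $f\equiv\lambda\langle u,y\rangle-\lambda^2\|y\|^2/2$. Differentiating, and then substituting $u=\xi+\lambda m$, gives
$$f\equiv\lambda\langle\xi,y\rangle-\tfrac12\lambda^2q,\qquad f'\equiv\langle\xi+\lambda\eta,y\rangle-\lambda q. \tag{10}$$
Eliminating $\xi$, we obtain
$$f\equiv\lambda f'-\lambda^2\langle\eta,y\rangle+\tfrac12\lambda^2q. \tag{11}$$
Compact support justifies differentiation under the integral. Since $f'$ and $y-m$ have mean zero under $w$,
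$$m'=\operatorname{Cov}_w(y,f'),\qquad V'=\operatorname{Cov}_w(q,f'),\qquad K'=\operatorname{Cov}_w(f,f').$$
Taking the covariance of (11) with $f'$ gives (7). Doing the same with the second relation in (10) gives (8). Finally, (9) is the Cauchy–Schwarz inequality. ∎

For a dataset, $H=\log N-K$ and $\mathcal L=V+2H/\lambda^2$. Hence (7) gives
$$\mathcal L'=-\frac{2\mathcal F}{\lambda}+2\langle\eta,m'\rangle-\frac{4H}{\lambda^3}. \tag{12}$$

*Proof of Theorem 4.1.* Along a generation path, $\eta=0$, and (12) is (3). The inequality is strict because all weights are positive, so $H>0$.

Next, $\mathcal G=V+\|P\xi\|^2/(2\lambda^2)$. Using $\xi'=-\lambda m'$, $Pm'=m'$ and (8), we get
$$\mathcal G'=V'-\frac{\langle\xi,m'\rangle}{\lambda}-\frac{\|P\xi\|^2}{\lambda^3}=-\frac{\mathcal F}{\lambda}-\frac{\|P\xi\|^2}{\lambda^3}.$$

Now let $\gamma\ne2$. Choose $\theta\in(-\frac12,\frac12)$ with $\theta(1-\gamma/2-\gamma\theta)>0$. On the real line, place one point at $1$ and, temporarily, $N-1$ points at $0$. Put
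$$L=\log\frac{N-1}{2},\qquad \lambda^2=\frac{3L}{\theta+1/2},$$
and choose $u$ so that the point $1$ has weight $1/3$. Then $q\equiv y/3$ and $f\equiv Ly$. Relation (11) gives $f'\equiv\theta\lambda q$, so $V'=\theta\lambda\operatorname{Var}_wq$ and $\mathcal F=\theta^2\lambda^2\operatorname{Var}_wq$, where $\operatorname{Var}_wq=2/81$. By (7),
$$\Big(V+\frac{\gamma H}{\lambda^2}\Big)'=\frac{2\lambda}{81}\,\theta\Big(1-\frac\gamma2-\gamma\theta\Big)-\frac{2\gamma H}{\lambda^3}.$$
Since $H\le\log N$, this is positive for large $N$. By continuity, it stays positive when the coincident points are moved slightly apart. The field $m$ is smooth and bounded, so solving (1) backward shows that the state $(\lambda,u)$ lies on a generation path. ∎

### A.2 Hierarchy and Memorization

**Lemma A.2 (The majority cluster).** *If $r>0$ and $V\le r^2/4$, then exactly one $r$-cluster $C$ has $w(C)>1/2$, and $\operatorname{dist}(m,C)\le\sqrt V$. If $w$ varies continuously over an interval on which $V\le r^2/4$, this cluster does not change.*

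*Proof.* Let $Y_1,Y_2$ be independent with law $w$, so that $2V=\mathbb E\|Y_1-Y_2\|^2$. If every cluster had weight at most $1/2$, then $Y_1$ and $Y_2$ would lie in different clusters with probability $1-\sum_Cw(C)^2\ge1/2$. Points of different clusters are more than $r$ apart, so $V>r^2/4$, a contradiction. Uniqueness is clear.

Some data point lies within $\sqrt V$ of $m$. It suffices to show that a nearest one belongs to $C$. We may assume that $C$ is not the whole dataset. Let $\alpha$ and $\beta$ be the distances from $m$ to $C$ and to the remaining data. Then $\alpha+\beta>r$. If $\alpha\ge\beta$, then
$$V\ge w(C)\alpha^2+(1-w(C))\beta^2\ge\tfrac12(\alpha^2+\beta^2)>r^2/4.$$
Hence $\alpha<\beta$, as required.

Finally, the sets of times at which the different clusters have weight greater than $1/2$ are relatively open, are disjoint, and cover the interval. Only one of them can be nonempty. ∎

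*Proof of Theorem 4.2.* Part 1 follows from Lemma A.2, since $V_t\le\mathcal L_t$.

For $t\ge s$, we have $V_t\le\mathcal L_t\le r_s^2/4$. Lemma A.2 shows that $C_s$ still has weight greater than $1/2$ at time $t$, so it meets $C_t$. Since $r_t\le r_s$, the $r_t$-clusters refine the $r_s$-clusters. This proves part 2.

By (4) and $\mathcal G\ge0$,
$$\int_1^\infty\Big\|\frac{P\xi}{\lambda}\Big\|^2\,\frac{\mathrm d\lambda}{\lambda}<\infty.$$
Thus $P\xi/\lambda=P\phi_t/t-m_t$ tends to zero along some sequence $t\to1$. Also $(I_d-P)\phi_t=(1-t)(I_d-P)x\to0$. Therefore $m_t\to\phi_1$ along that sequence. For $t\ge s$,
$$\operatorname{dist}(m_t,C_s)\le\operatorname{dist}(m_t,C_t)\le\sqrt{V_t}\le\sqrt{\mathcal L_s}.$$
Passing to the limit proves the inequality in part 3. Data points outside $C_s$ are farther than $r_s$ from it, which gives the last assertion. ∎

*Proof of Corollary 4.3.* If $4\mathcal L_t<M^2$, then $C_t$ is a single point, and Theorem 4.2 gives the conclusion. We bound $\mathbb E\mathcal L_t$ using $U=\lambda Y+Z$.

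Write $Y=y^i$ with $i$ random, and put $\rho_j=w_j/w_i$ for $j\ne i$. A Gaussian integral gives
$$\mathbb E[\sqrt{\rho_j}\mid i]=e^{-\lambda^2\|y^i-y^j\|^2/8}.$$
Since $w$ is the conditional law of $i$ given $U$,
$$\mathbb EV=\frac12\mathbb E\sum_{j\ne i}w_j\|y^i-y^j\|^2,\qquad \mathbb EH=\mathbb E\log\Big(1+\sum_{j\ne i}\rho_j\Big).$$
Now $w_j\le\rho_j/(1+\rho_j)\le\sqrt{\rho_j}/2$ and $\log(1+\sum_j\rho_j)\le\sum_j\sqrt{\rho_j}$. The function $z\mapsto(z/4+2/\lambda^2)e^{-\lambda^2z/8}$ decreases on $[0,\infty)$. Hence
$$\mathbb E\mathcal L_t\le(N-1)\Big(\frac{M^2}{4}+\frac2{\lambda^2}\Big)e^{-\lambda^2M^2/8}.$$
Markov's inequality finishes the proof. ∎

### A.3 Upper Bounds on Path Curvature

*Proof of (5).* By (2), the function $\operatorname{mmse}$ is nonincreasing, and
$$\tfrac12\lambda^2\operatorname{mmse}(\lambda)\le I(\lambda)\le\log N.$$
The estimators $\mathbb EY$ and $PU/\lambda$ have mean squared errors $R^2$ and at most $D/\lambda^2$, respectively. Therefore
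$$\operatorname{mmse}(\lambda)\le\min\{R^2,n/\lambda^2\}. \tag{13}$$

We now average (7), with $\eta=0$, over the seed. On compact intervals of $\lambda$, the derivatives $K'$ and $V'$ are bounded by a constant times $1+\|x\|^2$, so expectation commutes with differentiation. Since $\mathbb EK=I(\lambda)$, the first identity in (2) gives
$$\mathbb E\mathcal F=\operatorname{mmse}(\lambda)-\tfrac12\lambda\operatorname{mmse}'(\lambda). \tag{14}$$
For any $a>0$, (2) and (14) imply
$$\int_a^{2a}\mathbb E\|\Sigma\|_{\mathrm F}^2\,\mathrm d\lambda\le\frac{\operatorname{mmse}(a)}{2a},\qquad \int_a^{2a}\mathbb E\mathcal F\,\mathrm d\lambda\le2a\operatorname{mmse}(a).$$
By (9), $\|m'\|\le\|\Sigma\|_{\mathrm F}^{1/2}\mathcal F^{1/2}$. Hölder's inequality with exponents $4,4,2$, applied jointly in the seed and in $\lambda$, yields
$$\mathbb E\int_a^{2a}\|m'\|\,\mathrm d\lambda\le a^{1/4}\Big(\frac{\operatorname{mmse}(a)}{2a}\Big)^{1/4}\big(2a\operatorname{mmse}(a)\big)^{1/2}=2^{1/4}a^{1/2}\operatorname{mmse}(a)^{3/4}. \tag{15}$$
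Sum over $a=2^j\sqrt n/R$, $j\in\mathbb Z$. Use the first bound in (13) for $j\le0$ and the second for $j\ge1$. This gives
$$\mathbb E\,\ell\le2^{1/4}Rn^{1/4}\Big(\sum_{j\le0}2^{j/2}+\sum_{j\ge1}2^{-j}\Big)\le6Rn^{1/4}.$$

For the acceleration bound, we may assume $N<\infty$. By (2), $\int_0^\infty\lambda\,\mathbb EV\,\mathrm d\lambda\le\log N$. By (14) and integration by parts,
$$\int_0^b\lambda\,\mathbb E\mathcal F\,\mathrm d\lambda=2I(b)-\tfrac12b^2\operatorname{mmse}(b)\le2\log N.$$
Since $\|m'\|^2\le V\mathcal F$, the Cauchy–Schwarz inequality gives
$$\mathbb E\int_0^\infty\lambda\|m'\|\,\mathrm d\lambda\le\sqrt2\log N.$$
Finally, (1) gives $\int_0^1\|\ddot\phi_t\|\,\mathrm dt=\int_0^\infty(1+\lambda)\|m'\|\,\mathrm d\lambda$. ∎

Equations (1), (13) and (15) also give $\mathbb E\int_a^{2a}\|\xi'\|\,\mathrm d\lambda\le2^{5/4}n^{3/4}$. This is the bound per octave quoted in Section 2.

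*Proof of the upper bound in Theorem 4.5.* Put $\omega=\|(I_d-P)x\|$. Then $\|v\|\ge\omega$, so $\kappa\le\omega^{-1}\int_0^1\|\ddot\phi_t\|\,\mathrm dt$. The integral depends only on $Px$ and is therefore independent of $\omega$. For $d\ge8$ and $D\le d/2$,
$$\mathbb E\,\omega^{-1}\le(\mathbb E\,\omega^{-2})^{1/2}=(d-D-2)^{-1/2}\le2/\sqrt d.$$
Data in the cube have $R\le\sqrt d$. Thus (5) gives
$$\mathbb E\kappa\le12(2\log N)^{1/4}+\frac{2\sqrt2\log N}{\sqrt d},$$
which implies the stated bound. ∎

### A.4 Lower Bounds on Path Curvature

Let $k$ be a large integer and $Q=\lfloor e^{k/144}\rfloor$. For independent uniform $y,z\in\{-1,1\}^k$, Hoeffding's inequality gives $\mathbb P(|\langle y,z\rangle|>k/6)\le2e^{-k/72}$. A union bound produces a codebook $\mathcal C\subset\{-1,1\}^k$ of $Q$ points with
$$|\langle y,z\rangle|\le k/6\qquad\text{for distinct }y,z\in\mathcal C.$$
Put $A=6\cdot10^6$.

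**Lemma A.3 (Abrupt collapse of one codebook).** *For the dataset $\mathcal C$, let $\tau$ be the first value of $\lambda$ at which some weight reaches $2/3$. Call a seed good if $10^{-3}\le\tau\le1$. For large $k$, a seed is good with probability at least $1/2$. For each good seed, there is $\bar\tau>\tau$ such that*
$$\log(\bar\tau/\tau)\le A/k,\qquad \|m(\bar\tau)-m(\tau)\|\ge\sqrt k/12.$$

*Proof.* The codewords have equal norms, so $w_y\propto e^{\lambda\langle u,y\rangle}$. With probability at least $3/4$, we have $\|x\|\le2\sqrt k$. In that case $|\langle u,y\rangle|\le3k$ for $\lambda\le1$, and so $w_y\le Q^{-1}e^{6\lambda k}$. For large $k$, this is less than $2/3$ whenever $\lambda\le10^{-3}$.

Distinct codewords have squared distance at least $5k/3$. If all weights are below $2/3$, then
$$V\ge\frac{5k}{6}\Big(1-\sum_yw_y^2\Big)\ge\frac{5k}{18}.$$
By (13), $\operatorname{mmse}(1)\le k/72$. Markov's inequality gives $\mathbb P(\tau>1)\le1/20$. A seed is therefore good with probability at least $3/4-1/20\ge1/2$.

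Fix a good seed, and let $y$ be the codeword of weight $2/3$ at $\tau$. As long as $w_y\ge2/3$, every other codeword $z$ satisfies
$$\langle y-z,m\rangle\ge\frac23\cdot\frac{5k}{6}-\frac13\cdot\frac{7k}{6}=\frac k6.$$
Consequently, for $\lambda\ge\tau$,
$$\Big(\log\frac{w_y}{w_z}\Big)'=\frac1\lambda\log\frac{w_y}{w_z}+\lambda\langle y-z,m\rangle\ge\frac{\tau k}{6}.$$
Thus $w_y$ increases from $\tau$ onward, and
$$\frac{1-w_y}{w_y}\le\frac12e^{-\tau k(\lambda-\tau)/6}.$$
It reaches $5/6$ at some $\bar\tau\le\tau+6/(\tau k)$. Hence $\log(\bar\tau/\tau)\le6/(\tau^2k)\le A/k$.

Finally, $\langle y,m(\tau)\rangle\le13k/18$ and $\langle y,m(\bar\tau)\rangle\ge29k/36$. These bounds differ by $k/12$, and $\|y\|=\sqrt k$. ∎

We use two properties that follow directly from (1). If a dataset is multiplied by $a>0$, its denoiser path from the same seed becomes $\lambda\mapsto a\,m(a\lambda)$. For a Cartesian product of datasets, the weights factorize and the coordinate blocks evolve separately.

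**Lemma A.4 (Staggered collapses).** *For large $k$, consider the dataset*
$$\mathcal Y_k=\prod_{j=1}^k\big(e^{-j/k}\mathcal C\big)\subset[-1,1]^{k^2}.$$
*There is a function $X$ of the seed such that*
$$\int_{10^{-3}}^{e^2}\|m'\|\,\mathrm d\lambda\ge X,\qquad 0\le X\le k^{3/2},\qquad \mathbb EX\ge c_1k^{3/2},$$
*where $c_1>0$ is universal.*

*Proof.* Apply Lemma A.3 to the $k$ independent blocks of the seed. This gives independent, identically distributed times $\tau_1,\dots,\tau_k$. For a good block $j$, define its window by
$$W_j=[e^{j/k}\tau_j,\ e^{j/k}\bar\tau_j].$$
For $k\ge A$, every window lies in $[10^{-3},e^2]$. Across $W_j$, the $j$th block $m^{(j)}$ of the denoiser moves by at least $\sqrt k/(12e)$.

Let $O_j$ count the other good blocks whose windows meet $W_j$. If block $i$ is counted, then
$$|k\log\tau_i+i-k\log\tau_j-j|\le A.$$
Condition on the seed of block $j$. Each $\tau_i$ with $i\ne j$ still has the law of $\tau$, so in computing the expected count we may replace them all by one copy of $\tau$. For each value of that copy, at most $2A+1$ integers $i$ satisfy the inequality. The conditional expectation of $O_j$ is therefore at most $2A+1$.

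At a given $\lambda$, let $S$ be the set of good blocks whose windows contain $\lambda$. Then $|S|\le1+O_j$ for every $j\in S$. If $S$ is nonempty, orthogonality of the blocks gives
$$\|m'\|\ge|S|^{-1/2}\sum_{j\in S}\|(m^{(j)})'\|\ge\sum_{j\in S}\frac{\|(m^{(j)})'\|}{\sqrt{1+O_j}}.$$
Integrating proves the first assertion with
$$X=\frac{\sqrt k}{12e}\sum_{j\text{ good}}(1+O_j)^{-1/2}\le k^{3/2}.$$
By the conditional Jensen inequality, $\mathbb EX\ge k^{3/2}/(24e\sqrt{2A+2})$. ∎

The interval in Lemma A.4 contains a bounded number of octaves, and $\xi'=-\lambda m'$. Taking $k=\lfloor\sqrt d\rfloor$ shows that the order $d^{3/4}$ per octave is attained.

*Proof of the converse in Theorem 4.4.* If $n$ is large, take $k=\lfloor\sqrt n\rfloor$. The dataset $\mathcal Y_k$ fits in $\mathbb R^D$, has at most $e^{k^2/144}\le N$ points, and has $R\le k$. Lemma A.4 gives $\mathbb E\,\ell\ge c_1R\sqrt k\ge cRn^{1/4}$.

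If $n$ is bounded by a universal constant, take two opposite unit vectors. Then $m(0)=0$, $\|m\|\le1$, and $\mathbb E\|m(\lambda)\|^2=1-\operatorname{mmse}(\lambda)\to1$. Hence $\mathbb E\,\ell\ge1=R$, which suffices after decreasing $c$. ∎

*Proof of the lower bound in Theorem 4.5.* We obtain the two terms from separate datasets.

**Step 1: the fourth root.** Put $k=\lfloor\min\{d/2,\log N\}^{1/2}\rfloor$ and $p=\lfloor d/k^2\rfloor$, so that $pk^2\ge d/2$. Repeat each coordinate of $\mathcal Y_k$ exactly $p$ times and pad with zeros. The result is an admissible dataset in $[-1,1]^d$. It is an isometric copy of $\sqrt p\,\mathcal Y_k$ inside a subspace $E$ of dimension $k^2\le d/2$. By scaling and Lemma A.4,
$$\int_0^{e^2}\|m'\|\,\mathrm d\lambda\ge\sqrt p\,X.$$

Let $\omega$ be the norm of the component of $x$ orthogonal to $E$. The event
$$\Omega=\{\|x\|\le2\sqrt d,\ \omega\ge\sqrt d/2\}$$
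has probability tending to one as $d\to\infty$, uniformly in $k$. On $\Omega$, for $\lambda\le e^2$,
$$\|v\|=\|(1+\lambda)m-u\|\le\|x\|+(1+2\lambda)\sqrt d\le18\sqrt d.$$
The vector $v'$ lies in $E$, whereas $v$ is at distance $\omega$ from $E$. When $v'\neq0$, the sine of the angle between them is thus at least $\omega/\|v\|$. It follows that
$$\Big\|\Big(\frac v{\|v\|}\Big)'\Big\|\ge\frac{\omega\|v'\|}{\|v\|^2}\ge\frac{\|m'\|}{648\sqrt d}.$$
Since $X\le k^{3/2}$, we have $\mathbb E[X\mathbf 1_\Omega]\ge c_1k^{3/2}/2$ for large $d$. Therefore
$$\kappa^*(d,N)\ge\frac{c_1\sqrt p\,k^{3/2}}{1296\sqrt d}\ge c\min\{d,\log N\}^{1/4}. \tag{16}$$

**Step 2: the logarithm.** Put $L=\lfloor\log_2N\rfloor$, and let $\rho\le1/3$ be a small constant. On the first coordinate axis, take the dataset of the $2^L$ values of
$$Y=\sum_{j=1}^L\rho^j\varepsilon_j,$$
where the $\varepsilon_j$ are independent uniform signs. In this step, $Y,Z,U,m,\xi,v$ denote first coordinates. Since $\xi$ has the law of $\mathbb E[Z\mid U]$,
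$$\mathbb E\xi^2=1-\lambda^2\operatorname{mmse}(\lambda),\qquad \mathbb E\xi^4\le3. \tag{17}$$
We compare the times $a_j=\rho^{-j}$ and $b_j=\rho^{-j-1/2}$, for $1\le j\le L$.

At $a_j$, revealing all signs except $\varepsilon_j$ can only reduce the estimation error. Thus
$$a_j^2\operatorname{mmse}(a_j)\ge\beta:=\mathbb E\operatorname{Var}(\varepsilon_1\mid\varepsilon_1+Z)>0.$$

At $b_j$, split $Y=Y_{\le j}+Y_{>j}$ after the $j$th term. The possible values of $b_jY_{\le j}$ are at least $\rho^{-1/2}$ apart, and $|b_jY_{>j}|\le2\sqrt\rho$. Estimate $b_jY$ by the value of $b_jY_{\le j}$ nearest to $U$. With $G=Z+b_jY_{>j}$, the error is at most
$$2\sqrt\rho+2|G|\,\mathbf 1\{|G|\ge\rho^{-1/2}/2\}.$$
Since $|G|\le|Z|+2$, we conclude that $b_j^2\operatorname{mmse}(b_j)\to0$ as $\rho\to0$, uniformly in $j$ and $L$.

Now $v=m-\xi$ and $|m|\le2\rho$. By (17), we can fix a universal $\rho$ such that
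$$\mathbb Ev(b_j)^2-\mathbb Ev(a_j)^2\ge\beta/2\quad\text{for all }j,\qquad \mathbb Ev(\lambda)^4\le4\quad\text{for all }\lambda.$$
Let $B=4/\sqrt\beta$ and $\psi(z)=\min\{z^2,B^2\}$. Since $0\le z^2-\psi(z)\le z^4/B^2$,
$$\mathbb E\psi(v(b_j))-\mathbb E\psi(v(a_j))\ge\beta/4.$$

Let $\omega$ be the norm of the last $d-1$ coordinates of the seed. It is independent of $v$. The path is planar, and for almost every $\lambda$ its angular speed satisfies
$$\frac{\omega|v'|}{\omega^2+v^2}\ge\frac{\omega}{\omega^2+B^2}\cdot\frac{|(\psi(v))'|}{2B}.$$
Integrate over the $L$ disjoint intervals $[a_j,b_j]$ and take expectations. Since $\sqrt d/2\le\omega\le2\sqrt d$ with probability at least $1/2$,
$$\kappa^*(d,N)\ge\frac{\beta L}{8B}\,\mathbb E\frac{\omega}{\omega^2+B^2}\ge c\,\frac{\log N}{\sqrt d}. \tag{18}$$

If $\log N\le d$, averaging (16) and (18) proves the theorem. Otherwise $\log N/\sqrt d\ge(\log N)^{1/4}$, and (18) alone suffices. ∎

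### A.5 The Suboptimal Velocity Field

*Proof of Theorem 5.1.* For $j<J$, put $\lambda_j=t_j/(1-t_j)$ and $u_j=x_j/(1-t_j)$. The Euler update becomes
$$u_{j+1}=u_j+(\lambda_{j+1}-\lambda_j)m_j\quad(j\le J-2),\qquad x_J=m_{J-1}.$$
Fix $1\le j\le J-2$. Write $a=\lambda_j$ and $b=\lambda_{j+1}$, and let $w$ and $w^+$ be the weights at steps $j$ and $j+1$. The update says that $u_j-am_j=u_{j+1}-bm_j$. Call this vector $\xi$, and put $q(y)=\|y-m_j\|^2$. Then
$$\log w\equiv a\langle\xi,y\rangle-\tfrac12a^2q,\qquad \log w^+\equiv b\langle\xi,y\rangle-\tfrac12b^2q,$$
and hence
$$\frac1a\log w-\frac1b\log w^+\equiv\frac{b-a}{2}\,q.$$
Sum this relation against $w^+-w$, which removes the constant. We obtain
$$\frac{b-a}{ab}(H_j-H_{j+1})-\frac{\operatorname{KL}(w^+\|w)}a-\frac{\operatorname{KL}(w\|w^+)}b=\frac{b-a}2\big(V_{j+1}+\|m_{j+1}-m_j\|^2-V_j\big).$$
The divergences and entropies are nonnegative, and $a<b$. Therefore
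$$V_{j+1}+\|m_{j+1}-m_j\|^2-V_j\le\frac{2(H_j-H_{j+1})}{ab}\le\frac{2H_j}{a^2}-\frac{2H_{j+1}}{b^2},$$
which is (6).

Lemma A.2 provides the clusters $C_j$. To prove that they are nested, take independent $Y_1\sim w$ and $Y_2\sim w^+$. By (6),
$$\mathbb E\|Y_1-Y_2\|^2=V_j+V_{j+1}+\|m_{j+1}-m_j\|^2\le2\mathcal L_j.$$
Suppose that $w^+(C_j)\le1/2$. Then exactly one of $Y_1,Y_2$ lies in $C_j$ with probability
$$\tfrac12+2\big(w(C_j)-\tfrac12\big)\big(\tfrac12-w^+(C_j)\big)\ge\tfrac12.$$
On that event $\|Y_1-Y_2\|^2>4\mathcal L_j$, a contradiction. Hence $w^+(C_j)>1/2$, and $C_j$ meets $C_{j+1}$. Since $\mathcal L_{j+1}\le\mathcal L_j$, it follows that $C_{j+1}\subseteq C_j$.

Finally, for $1\le j\le J-1$, Lemma A.2 gives
$$\operatorname{dist}(x_J,C_j)\le\operatorname{dist}(m_{J-1},C_{J-1})\le\sqrt{V_{J-1}}\le\sqrt{\mathcal L_j}.\qquad∎$$

*Proof of Theorem 5.2.* The curve $u=\hat\phi_t/(1-t)$ satisfies $u'=m+\eta$, where $\eta=(1-t)(\hat v_t-v_t^*)(\hat\phi_t)$. By (9), (12) and $\Sigma=P\Sigma P$,
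$$\mathcal L'\le-\frac{2\mathcal F}{\lambda}+2\sqrt{(\eta^\top\Sigma\eta)\,\mathcal F}\le\frac\lambda2\,\eta^\top\Sigma\eta\le\frac\lambda2\|P\eta\|^2\mathcal L.$$
Since $\mathrm d\lambda=\mathrm dt/(1-t)^2$, the integral of $\lambda\|P\eta\|^2/2$ over the interval is $\mathcal E$. Integrating $(\log\mathcal L)'$ proves the bound. The assertion about clusters then follows from Lemma A.2.

For optimality, take the dataset $\{-1,1\}$ and a state with $m=1/2$. Put $\theta=\operatorname{artanh}(1/2)$, so that $f\equiv\theta y$ and $q\equiv-y$. Choose a curve through this state with $\eta=-1-2\theta/\lambda^2$ there. Relation (11) gives $f'\equiv\lambda\eta y/2$. Hence $m'=\lambda\eta V/2$ and $\mathcal F=\lambda^2\eta^2V/4$. The values of $V$ and $H$ do not depend on $\lambda$, so (12) yields
$$\frac{\mathcal L'}{\mathcal L}=\frac{\lambda\eta^2V/2-4H/\lambda^3}{V+2H/\lambda^2}=(1-o(1))\,\frac{\lambda\eta^2}{2}\qquad\text{as }\lambda\to\infty.$$
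For large $\lambda$, a sufficiently short interval starting at this state violates the bound with any constant smaller than $1/2$. ∎
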